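# Rotation Averaging on an Even Cycle with One Leaf: A Sharp Failure Threshold for the Primal-Dual Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual method of Moreira, Marques and Costeira reaches the global optimum of rotation averaging on standard benchmarks and solves cycle graphs in one iteration. We show that adding a single leaf to the cycle destroys this guarantee, although strong duality still holds and the optimum is still known in closed form. As the even length $n$ of the cycle grows, a threshold appears in the angle $\gamma\in(0,\pi)$ of the cycle error. For fixed $\gamma<\pi/\sqrt2$, the iterates converge linearly. For fixed $\gamma>\pi/\sqrt2$, the residual collapses onto a few edges, and every iterate after the first $O(\log n)$ costs $\Omega(n)$ times the optimum. Under isotropic Langevin noise of any fixed concentration, the probability of convergence tends to $0.4538\ldots$. For $\gamma$ within $n^{-2}$ of $\pi$, the lower bound holds from the first iterate on, so no stopping rule helps. On arbitrary graphs, we also find the exact local rate of the original method at an optimum whose dual certificate has a three-dimensional kernel.

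## 1. Introduction

Rotation averaging assigns a rotation to each node of a connected graph so as to agree with measurements $\widetilde R_{ij}\in\mathrm{SO}(3)$ on the edges. Its maximum likelihood formulation is

$$
\underset{R_i\in \mathrm{SO}(3)}{\text{minimize}}\quad F(R):=\sum_{i\sim j}\big\|\widetilde R_{ij}-R_iR_j^\top\big\|_F^2 . \tag{1}
$$

Moreira, Marques and Costeira [1] proposed to solve (1) by alternating an eigenvector computation with an update of the Lagrange multipliers, starting from the degree matrix. They observed convergence to the global optimum on all their datasets. They later proved that one iteration suffices on cycle graphs [2].

The natural next step would be a convergence theorem for all instances with strong duality, or at least for all graphs with one cycle. We show that neither holds.

**Contribution.** Firstly, on any graph, we find the local rate of the method of [1] at an optimum whose certificate has a three-dimensional kernel (Theorem 1). It is $\beta^2/(1-\beta^2)$, where $\beta$ is the cosine of an angle defined by the certificate. The certificate guarantees only $\beta<1$, and the optimum is unstable once $\beta>1/\sqrt2$.

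Secondly, and mainly, we determine the global behavior of the iterates on a long even cycle with one leaf, from the prescribed initialization. The results cover the dual updates of both [1] and [2].

- For a fixed cycle error angle $0<\gamma<\pi/\sqrt2\approx127.3^\circ$, the iterates converge. For fixed $\pi/\sqrt2<\gamma<\pi$, they reach cost $\Omega(n)$ times the optimum in $O(\log n)$ steps and never recover (Theorem 12).
- For $\pi-n^{-2}\le\gamma<\pi$, all iterates have such a cost (Theorem 13).
- Under Langevin noise of fixed concentration, the iterates fail to converge to the optimum with limiting probability about $54.6\%$ (Corollary 14).

No outliers are needed, since an error of angle $\gamma/n$ on each edge of the cycle produces these instances.

## 2. Related work

The dual certificate used here is that of Eriksson et al. [3]; see also SE-Sync [4]. Boumal [5, Appendix A] proves tightness of the semidefinite relaxation on cycles and attributes an explicit formula for the optimum to earlier work, including that of Sharp et al. [6]. The formula is also derived in [1], whose change of basis we use.

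The closest result to ours is the one-iteration theorem for cycles in [2]. The method has also been adapted to camera network calibration [7]. We know of no published example with strong duality on which its iterates are proved not to converge.

The method can be viewed as a self-consistent field iteration. In electronic structure theory, such iterations are known to oscillate between two states [8]. Their local rates, and the effect of damping, have been studied by linearization [9, 10, 11], and Theorem 1 follows that approach. Local instability alone does not determine the fate of a prescribed initial point, or the cost of its orbit. For that we combine classical tools, namely Sturm comparison, monotone iteration and the amplitude-phase equation [12, 13], with an identity particular to this method, Eq. (11).

## 3. Problem statement

Let $A$ be the symmetric block matrix with $A_{ij}=\widetilde R_{ij}$ for $i\sim j$ and zero blocks elsewhere. Let $D$ be the degree matrix, $o$ an anchor node and $\operatorname{sym}M=(M+M^\top)/2$. We stack the rotations in a block column $R$.

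**The iteration.** Start from $\Lambda^0=D\otimes I_3$. At step $k\ge1$, let the columns of $X$ be eigenvectors for the three smallest eigenvalues of $\Lambda^{k-1}-A$, and set

$$
R_i^k=\operatorname{proj}_{\mathrm{SO}(3)}\big(X_iX_o^{-1}\big). \tag{2}
$$

With $Y=AR^k$, the new block-diagonal multiplier is, in [1] and [2] respectively,

$$
\Lambda_i^k=\operatorname{sym}\big(Y_iR_i^{k\top}\big), \tag{3a}
$$

$$
\Lambda_i^k=\big(Y_iY_i^\top\big)^{1/2}. \tag{3b}
$$

In [1], both $\Lambda$ and $A$ carry an extra identity matrix, which cancels. We assume exact arithmetic throughout.

**Certificates.** We call $R^*$ *strictly certified* if, for some symmetric block-diagonal $\Lambda^*$, the matrix $S=\Lambda^*-A$ satisfies $SR^*=0$, $S\succeq0$ and $\dim\ker S=3$. Then strong duality holds, and $R^*$ is the unique optimum up to a global rotation. Indeed, $F(R)-F(R^*)=\operatorname{tr}(R^\top SR)$. We normalize $R_o^*=I_3$ and write $F^*=F(R^*)$.

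**Stopping.** Our statements concern the whole sequence $R^k$. The pseudocode in [1, 2] stops when any one of the three computed eigenvalues is near zero. On the graphs of Section 5, one of them is always zero, so that test returns the suboptimal point $R^1$. Theorem 13 applies to this and every other stopping rule.

## 4. Primal-dual method: the local rate

Let $R^*$ be strictly certified. After a block-diagonal change of basis, $R^*=\mathbf 1$, the block column of identities. On block columns $Z$ with $Z_o=0$, the formula $\langle Z,Z'\rangle_S=\operatorname{tr}(Z^\top SZ')$ defines an inner product.

This space is the direct sum of the subspace $\mathcal K$ with skew-symmetric blocks and the subspace $\mathcal M$ with symmetric blocks. Let $\beta_l\in[0,1)$ be the cosines of the principal angles between $\mathcal K$ and $\mathcal M$, and let $\beta=\max_l\beta_l$.

**Theorem 1.** *At a strictly certified optimum, the derivative of the map $R^k\mapsto R^{k+1}$ defined by (3a) and (2) has eigenvalues $-\beta_l^2/(1-\beta_l^2)$. The optimum is therefore locally attracting if $\beta<1/\sqrt2$ and unstable if $\beta>1/\sqrt2$.*

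*Proof.* The map is smooth near $R^*$, because the three smallest eigenvalues of $S$ are separated from the rest. Perturb $R^*$ in the direction $\Omega\in\mathcal K$. Since $(A\mathbf 1)_i=\Lambda_i^*$, Eq. (3a) gives $\dot\Lambda_i=-\operatorname{sym}(S\Omega)_i$.

Write the new invariant subspace as $(\Lambda-A)X=XM$ with $X_o=I_3$. Differentiating at $X=\mathbf 1$ and $M=0$ gives

$$
(S\dot X)_i-\operatorname{sym}(S\Omega)_i=\dot M .
$$

Summing over $i$ shows that $\dot M=0$, because $\mathbf 1^\top S=0$.

Split $\dot X=\Omega'+P$ with $\Omega'\in\mathcal K$ and $P\in\mathcal M$. Then $\Omega'$ is the derivative of the projected estimate. Pairing the last equation with $\mathcal K$ and with $\mathcal M$ yields

$$
\Omega'=-\Pi_{\mathcal K}P,\qquad P=\Pi_{\mathcal M}(\Omega-\Omega'),
$$

where the projections are orthogonal for $\langle\cdot,\cdot\rangle_S$. Hence $\Omega'=-(I-B)^{-1}B\,\Omega$, where $B=\Pi_{\mathcal K}\Pi_{\mathcal M}|_{\mathcal K}$ has eigenvalues $\beta_l^2$. ∎

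**Damping.** Suppose that $\Lambda$ moves only a fraction $\eta\in(0,1]$ of the way to its update. The linearized map on multipliers then has eigenvalues $1-\eta/(1-\beta_l^2)$ and $1-\eta$. The optimum is attracting if $\eta<2(1-\beta^2)$ and unstable if $\eta>2(1-\beta^2)$.

## 5. Cycles with one leaf: a sharp threshold

Let $n=2h\ge6$. The graph $\mathcal G_n$ consists of the cycle $\mathbb Z/n\mathbb Z$ and a leaf $\star$ joined to node $0$. We call the nodes $0$ and $h$ the *poles*.

**Cycle error.** The measurements are arbitrary rotations whose product around the cycle has angle $\gamma\in(0,\pi)$. Set $\theta=\gamma/2$ and $\omega=\gamma/n$.

We first reduce the method to a map on residual angles. We then follow its orbit through three regimes: near the optimum, in a continuum limit, and after the residual has concentrated.

### 5.1 Reduction to a map on residuals

**Change of basis.** The iteration commutes with block-diagonal changes of basis, up to a global rotation. As in [1], we may therefore assume that all measurements equal $I_3$, except for one rotation by $\gamma$ on the cycle.

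Write $\mathbb R^3=\mathbb C\oplus\mathbb R$, where $\mathbb R$ is the axis of that rotation. We represent the complex part of a vector by a number $\psi_\star$ and a sequence with $\psi_{j+n}=e^{i\gamma}\psi_j$.

A *residual list* is a list $\alpha_1,\dots,\alpha_h>0$ with sum $\theta$, extended by $\alpha_{1-j}=\alpha_j=\alpha_{j+n}$. It describes an estimate in which node $j$ is rotated about the axis by $\varphi_j$, where $\varphi_j-\varphi_{j-1}=\alpha_j$ and $\varphi_\star=\varphi_0$. The cost of this estimate is $4\sum_{j=1}^n(1-\cos\alpha_j)$.

For such an estimate, the dual update gives $\Lambda-A=H\oplus L$. Here $L$ is the Laplacian of $\mathcal G_n$, and $H$ has the Hermitian form

$$
Q(\psi)=\sum_{j=1}^{n}\big(|\psi_j-\psi_{j-1}|^2-V_j|\psi_j|^2\big)+|\psi_\star-\psi_0|^2 .
$$

The potential is

$$
V_j=2-\cos\alpha_j-\cos\alpha_{j+1}\quad\text{for (3a)},\qquad
V_j=2-2\cos\tfrac{\alpha_j+\alpha_{j+1}}2\quad\text{for (3b)}. \tag{4}
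$$

The second expression is at most the first. The initialization corresponds to $V=0$.

Let $\mu$ be the smallest eigenvalue of $H$. The test vector $\psi_j=e^{i\omega j}$, $\psi_\star=1$ shows that $\mu<2-2\cos\omega<\pi^2/n^2$. Also $\mu\ge-\max_jV_j$, so

$$
\mu\ge-2,\qquad F\ge-4\mu. \tag{5}
$$

We may count nodes from either pole. The substitution $\psi_j\mapsto e^{i\theta}\bar\psi_{h-j}$ reverses the list and moves the leaf to the other pole.

**Lemma 2.** *The eigenvalue $\mu$ is simple. Its eigenvector $\psi_j=r_je^{i\varphi_j}$ has $r_j=r_{-j}>0$ and $\psi_\star/\psi_0>0$. Its phase increments form a residual list $\alpha'$, and for some $J>0$,*

$$
\sin\alpha'_j=\frac{J}{r_{j-1}r_j}. \tag{6}
$$

*Proof.* The equation at the leaf is $\psi_\star=\psi_0/(1-\mu)$. Eliminating the leaf gives the real recurrence

$$
\psi_{j+1}+\psi_{j-1}=d_j\psi_j,\qquad d_j=2-V_j-\mu-\frac{\mu}{1-\mu}\,e_j, \tag{7}
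$$

where $e$ is the indicator of the leaf's neighbor. The solutions $\psi$ and $\bar\psi$ have distinct multipliers $e^{\pm i\gamma}$, so they are independent. Thus $\mu$ is simple, and the Wronskian $J=\operatorname{Im}(\bar\psi_{j-1}\psi_j)$ is a nonzero constant.

The phase increments, taken in $(-\pi,\pi)$, all have the sign of $J$. Their sum $\Sigma$ over a period equals $\gamma$ modulo $2\pi$. If $\Sigma\ne\gamma$, then $|\Sigma|>\gamma$, and multiplying the increments by $\gamma/\Sigma$ would lower $Q$. So $\Sigma=\gamma$ and $J>0$. Finally, $\bar\psi_{-j}$ is also an eigenvector, which gives the symmetry. ∎

We write $\alpha'=T_n\alpha$. To identify $T_n$ with the method in $\mathrm{SO}(3)$, we must know which eigenvectors (2) selects. Call $\alpha$ *peaked* at a pole if, counting from that pole,

$$
\sum_{j=1}^h\hat\alpha_j<\frac\pi2,\qquad\text{where}\quad\hat\alpha_j=\max_{j\le i\le h}\alpha_i .
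$$

Nonincreasing lists are peaked. So are lists with $\max_j n\alpha_j<\pi$.

**Lemma 3.** *If the current estimate has a peaked residual list $\alpha$, the next one has residual list $T_n\alpha$. The first iterate is given by Lemma 2 with $V=0$.*

*Proof.* Count from the pole at which $\alpha$ is peaked. For $0\le j\le h$, put $\chi_j=\sum_{j<i\le h}\hat\alpha_i$ and $f_j=\cos\chi_j\in(0,1]$. Extend $f$ and $\hat\alpha$ by reflection about node $h$. For $1\le j\le h$,

$$
\begin{aligned}
f_{j-1}+f_{j+1}&=(\cos\hat\alpha_j+\cos\hat\alpha_{j+1})f_j-(\sin\hat\alpha_j-\sin\hat\alpha_{j+1})\sin\chi_j\\
&\le(2-V_j)f_j .
\end{aligned}\tag{8}
$$

By symmetry, the inequality holds for $0<j<n$. When $V=0$, take $f=1$.

Consider the tridiagonal matrix on the nodes $1,\dots,n-1$ with diagonal $2-V_j$ and off-diagonal entries $-1$. Since $f_0=f_n>0$, it sends $f$ to a nonnegative nonzero vector. Pairing with its lowest eigenvector, which is positive, shows that it is positive definite.

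Hence $Q$ is positive definite on vectors vanishing at the pole, and the second eigenvalue of $H$ is positive.

Next, let $g$ be a real function on $\mathcal G_n$ with mean zero on the cycle. Then

$$
\|g\|^2\le3\sum_jg_j^2+2(g_\star-g_0)^2\le\frac{3\,g^\top Lg}{4\sin^2(\pi/n)},
$$

where $0$ is the leaf's neighbor. The second eigenvalue of $L$ is therefore at least $12/n^2>\mu$.

The three smallest eigenvalues of the real matrix $H\oplus L$ are thus $\mu,\mu,0$, and all others are strictly larger. It follows that $X_jX_o^{-1}=(\psi_j/\psi_o)\oplus1$, whose projection retains the phase. ∎

**The optimum.** For $\alpha\equiv\omega$, the cycle part of $Q$ is diagonal in the basis $e^{i(\omega+2\pi l/n)j}$, $-h<l\le h$. Its eigenvalues are $\sigma_l/n^2$, where

$$
\sigma_l=4n^2\sin(\pi l/n)\sin(\omega+\pi l/n).
$$

These are positive for $l\neq0$. The uniform list, which is the closed form of [1], is therefore strictly certified for every $\gamma\in(0,\pi)$. Its cost is

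$$
F^*=4n(1-\cos\omega)\le2\gamma^2/n. \tag{9}
$$

### 5.2 Near the optimum

Let $\mathcal I\subset(0,\pi)$ be a compact interval. In statements about $\gamma\in\mathcal I$, the positive constants $c,C$ and all implied constants depend only on $\mathcal I$.

The *profile* of $\alpha$ is the function $a(s)=n\alpha_j$ at the points $s=(j-\frac12)/n$ of $\mathbb R/\mathbb Z$. Its *deviation* $b=a-\gamma$ is even and has mean zero. For a grid function $b=\sum_{-h<l\le h}\hat b(l)e^{2\pi ils}$, set

$$
\|b\|=\sum_l|\hat b(l)| .
$$

This norm is submultiplicative and dominates the maximum norm. Write $b=\xi\cos2\pi s+b_\perp$, where $b_\perp$ has no frequencies $\pm1$.

**Lemma 4.** *Counted from the pole opposite the leaf, the residual list of $R^1$ is strictly decreasing. Moreover, for large $n$:*

*(a) if $\gamma\in\mathcal I$, then $c/n\le\xi\le\|b\|\le C/n$;*

*(b) if $\pi-n^{-2}\le\gamma<\pi$, then $\alpha_1\ge\pi/4$.*

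**Lemma 5.** *Let $\gamma\in\mathcal I$ and $\|b\|\le c$. The profile of $T_n\alpha$ is $C$-Lipschitz. Up to an error of norm $O(\|b\|^2)$, its deviation has Fourier coefficients $-\rho_l\hat b(l)$ for $l\ne0$, where*

$$
\rho_l=\frac{\sin^2\omega\,\cos^2(\pi l/n)}{\sin^2(\pi l/n)-\sin^2\omega}.
$$

Both proofs are in the appendix. The numbers $\rho_l$ decrease with $|l|$. As $n\to\infty$, uniformly on $\mathcal I$,

$$
\rho_1\to\rho:=\frac{\gamma^2}{\pi^2-\gamma^2},\qquad \rho_2\to\frac{\gamma^2}{4\pi^2-\gamma^2}<\frac13 . \tag{10}
$$

Thus $\rho>1$ exactly when $\gamma>\pi/\sqrt2$.

Comparison with Theorem 1 also gives $\beta\ge\tan\omega\,\cot(\pi/n)$, which tends to $1$ as $\gamma\to\pi$. So no fixed damping factor makes all strictly certified optima stable.

### 5.3 The continuum limit

Let $\mathcal P$ be the set of positive, continuous, even, $1$-periodic functions with mean $\gamma$. For $a\in\mathcal P$, let $\nu(a)$ be the smallest eigenvalue of

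$$
-\psi''-a^2\psi=\nu\psi,\qquad\psi(s+1)=e^{i\gamma}\psi(s).
$$

The argument of Lemma 2 applies. The eigenvalue is simple, and $\psi=re^{i\varphi}$ has even modulus $r>0$, constant $r^2\varphi'=J>0$, and total phase $\gamma$ over a period. We normalize $\varphi(0)=0$, so that $\varphi(\frac12)=\theta$. Define

$$
Ta=\varphi',\qquad \widetilde Ta(s)=Ta(\tfrac12-s).
$$

Since $\nu(a)$ is simple, $T$ is continuous in the uniform norm. The reflection $s\mapsto\frac12-s$ commutes with $T$ and preserves $\nu$. The test function $e^{i\int a}$ gives $\nu(a)\le0$.

**Lemma 6.** *(a) Suppose that $n\to\infty$, $\gamma_n\to\gamma\in(0,\pi)$, and the profiles of lists $\alpha^{(n)}$ converge uniformly to $a\in\mathcal P$. Then $n^2\mu\to\nu(a)$, and the profiles of $T_n\alpha^{(n)}$ converge uniformly to $Ta$.*

*(b) Let $\gamma\in\mathcal I$. If $\xi$ is small and $a=\gamma+\xi\cos2\pi s+O(\xi^2)$ uniformly, then $\widetilde Ta=\gamma+\rho\xi\cos2\pi s+O(\xi^2)$ in $C^2$.*

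The proof is in the appendix. In the rest of this subsection, monotonicity refers to the interval $[0,\frac12]$.

**Lemma 7.** *Let $a_1,a_2\in\mathcal P$ have eigenfunctions $r_me^{i\varphi_m}$, and put $p_m=a_m^2+\nu(a_m)$ for $m=1,2$. If $p_2\ge p_1$ on $[0,s_0)$ and $p_2\le p_1$ on $(s_0,\frac12]$, then $r_2/r_1$ is nonincreasing.*

*Proof.* The variational principle gives $\int(p_2-p_1)r_1^2\le0\le\int(p_2-p_1)r_2^2$. So $p_2-p_1$ either vanishes or takes both signs, and we may assume $0<s_0<\frac12$.

Put $x_m=r_m\cos\varphi_m$ and $y_m=r_m\sin\varphi_m$. These functions are positive on $(0,\frac12]$, solve $z''=-p_mz$, and satisfy $x_m'(0)=y_m(0)=0$. Taking Wronskians shows that $x_2/x_1$ and $y_2/y_1$ are nonincreasing on $(0,s_0]$. Equivalently,

$$
\Big(\log\frac{r_2}{r_1}\Big)'\le\min\big\{\varphi_2'\tan\varphi_2-\varphi_1'\tan\varphi_1,\ \ \varphi_1'\cot\varphi_1-\varphi_2'\cot\varphi_2\big\}.
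$$

Wherever $\varphi_2\le\varphi_1$, this minimum is nonpositive: use the first term if $\varphi_2'\le\varphi_1'$, and the second otherwise. The same reasoning applies from the endpoint $\frac12$, with the phases $\theta-\varphi_m$ and the indices exchanged. It therefore suffices to prove that $\varphi_2\le\varphi_1$ throughout.

Since $(\tan\varphi_m)'=J_m/x_m^2$, the ratio $(\tan\varphi_2)'/(\tan\varphi_1)'$ is nondecreasing on $(0,s_0]$. Both tangents vanish at $0$, so $\tan\varphi_2/\tan\varphi_1$ is nondecreasing there too. Likewise, $\tan(\theta-\varphi_1)/\tan(\theta-\varphi_2)$ is nonincreasing on $[s_0,\frac12)$. Taking logarithmic derivatives at $s_0$ gives

$$
\frac{\sin2\varphi_2}{\sin2\varphi_1}\le\frac{\varphi_2'}{\varphi_1'}\le\frac{\sin2(\theta-\varphi_2)}{\sin2(\theta-\varphi_1)} .
$$

The function $\sin2t/\sin2(\theta-t)$ is strictly increasing on $(0,\theta)$, because $\sin2\theta>0$. Hence $\varphi_2(s_0)\le\varphi_1(s_0)$. The two monotone ratios extend this inequality to both sides of $s_0$. ∎

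Let $\mathcal D\subset\mathcal P$ consist of the nonincreasing profiles. Write $a_1\preceq a_2$ if $a_2/a_1$ is nonincreasing, which says that $a_2$ is more concentrated near $0$.

**Lemma 8.** *The map $\widetilde T$ preserves $\mathcal D$. If $a_1\preceq a_2$ in $\mathcal D$, then $\nu(a_2)\le\nu(a_1)$ and $\widetilde Ta_1\preceq\widetilde Ta_2$.*

*Proof.* Apply Lemma 7 to the constant profile and to $a\in\mathcal D$. The modulus $r$ associated with $a$ is nonincreasing. Since $Ta=J/r^2$, we get $\widetilde Ta\in\mathcal D$.

Now let $a_1\preceq a_2$. The function $a_2-a_1$ has mean zero and changes sign at most once, from positive to negative. The function $a_1r_1^2$ is nonincreasing. Normalizing $\int r_1^2=1$, we obtain

$$
\nu(a_1)-\nu(a_2)\ge\int(a_2^2-a_1^2)r_1^2\ge2\int(a_2-a_1)a_1r_1^2\ge0 .
$$

Moreover, $a_2^2-a_1^2=a_1^2\big((a_2/a_1)^2-1\big)$ is nonincreasing on the initial interval where it is positive. So $\{p_2>p_1\}$ is an initial interval. By Lemma 7, $Ta_2/Ta_1$ is nondecreasing, as required. ∎

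An ordered orbit must either converge or concentrate without bound. The next lemma excludes convergence above the threshold.

**Lemma 9.** *Let $\pi/\sqrt2<\gamma<\pi$. If $a_0\in\mathcal D$ is nonconstant and $a_0\preceq\widetilde Ta_0$, then $\nu(\widetilde T^ka_0)\to-\infty$.*

*Proof.* By Lemma 8, the profiles $a_k=\widetilde T^ka_0$ increase for $\preceq$, and $\nu(a_k)$ is nonincreasing. Suppose that $\nu(a_k)\ge-M^2$ for all $k$.

Normalize the eigenfunction of $a_k$ by $r(\frac12)=1$. Then $r\ge1$ and $J=\max a_{k+1}\ge\gamma$. On $[0,\frac12]$, the positive function $u=r\cos(\theta-\varphi)$ satisfies $u''\le M^2u$, $u(\frac12)=1$ and $u'(\frac12)=0$. Hence $u\le\cosh(M/2)$. The identity

$$
\tan\theta=J\int_0^{1/2}u^{-2}
$$

now bounds $J$ independently of $k$.

The $a_k$ are thus uniformly bounded, and so their eigenfunctions are bounded in $C^2$. Consequently, for $k\ge1$, the $a_k$ are uniformly Lipschitz and bounded away from zero. Their primitives $\int_0^sa_k$ increase with $k$ on $[0,\frac12]$, so $a_k$ converges uniformly to some $a\in\mathcal D$. The limit satisfies $\widetilde Ta=a$, and it is nonconstant because $a_0\preceq a$.

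Put $\check a(s)=a(\frac12-s)$. Then $Ta=\check a$, $T\check a=a$, and $\nu(a)=\nu(\check a)=:\nu$. The eigenfunction of $a$ is a multiple of $re^{i\int\check a}$ with $r=\check a^{-1/2}$. Its equation reads $r''=(\check a^2-a^2-\nu)r$. Multiplying the phase by $\sqrt2$ gives the function $\zeta=\check a^{-1/2}e^{i\sqrt2\int\check a}$, which solves

$$
\zeta''+(a^2+\check a^2+\nu)\,\zeta=0. \tag{11}
$$

This equation is symmetric in $a$ and $\check a$. Hence $a^{-1/2}e^{i\sqrt2\int a}$ solves it as well.

Both solutions have multiplier $e^{i\sqrt2\gamma}$, which is not real because $\pi<\sqrt2\gamma<2\pi$. The solution space is spanned by $\zeta$ and $\bar\zeta$, whose multipliers differ, so the two solutions are proportional. Thus $a=\check a$. But $a$ is nonincreasing and $\check a$ is nondecreasing, so $a$ is constant, a contradiction. ∎

### 5.4 Concentrated residuals

The continuum limit describes only a bounded number of iterations, so we return to $\mathcal G_n$. Define $\kappa(\alpha)\ge0$ by

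$$
2\cosh\kappa-2=\max\{-\mu,0\}.
$$

By (5), $\kappa<4/3$. When $\mu\le0$, we have $\kappa^2\le-\mu\le2\kappa^2$.

**Lemma 10.** *If $\alpha_1+\dots+\alpha_\ell\ge\frac12$, counting from either pole, and $100\ell\le h$, then $\kappa(\alpha)\ge1/(80\ell)$.*

*Proof.* By (4), $V_j\ge\frac18(\alpha_j+\alpha_{j+1})^2$. The Cauchy–Schwarz inequality gives $\sum_{|j|\le\ell}V_j\ge1/(6\ell)$.

Take $g_j=\max\{1-|j|/(100\ell),0\}$ for $|j|\le h$, and give the leaf the value of its neighbor. Since $g_{\pm h}=0$, this defines an admissible test vector. Its squared norm is at most $200\ell$, and

$$
Q(g)\le\frac1{50\ell}-\frac1{12\ell}\le-\frac1{16\ell}.
$$

Thus $2\kappa^2\ge1/(3200\ell^2)$. ∎

**Lemma 11.** *For each $\gamma_1\in(\pi/\sqrt2,\pi)$ there are $K,C,\kappa_0>0$ and $\lambda>1$ with the following property. Let $\gamma\in[\gamma_1,\pi)$, let $\alpha$ be peaked at a pole, and suppose that $\kappa=\kappa(\alpha)\ge K/h$. Then $\alpha'=T_n\alpha$ is peaked at the other pole. Counting from that pole,*

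$$
\sum_{j<i\le h}\alpha_i'\le Ce^{-\kappa j/2},\qquad\kappa(\alpha')\ge\min\{\lambda\kappa,\kappa_0\}. \tag{12}
$$

*Proof.* Count from the other pole, so that $\alpha$ is peaked at node $h$. In this proof, $c$ and $C$ are absolute constants and $K$ is large. Normalize $\psi_0=1$. We use four real solutions of (7):

$$
x=r\cos\varphi,\qquad y=r\sin\varphi,\qquad u=r\cos(\theta-\varphi),\qquad v=r\sin(\theta-\varphi).
$$

*Step 1: growth of the eigenvector.* The residual of the $m$-th edge from node $h$ is at most $\pi/(2m)$. Hence

$$
V_j\le\frac{\pi^2}{4(h-j)^2}\qquad(0\le j<h). \tag{13}
$$

Put $j_1=h-\lceil\pi/\kappa\rceil$, so that $\kappa(h-j_1)\le5$. For $0\le j\le j_1$, we have $d_j\ge2\cosh\kappa-\kappa^2/4\ge2\cosh(\kappa/2)$. Induction on the ratios of consecutive terms gives

$$
x_j\ge\cosh\frac{\kappa j}2,\qquad y_j\ge J\,\frac{\sinh(\kappa j/2)}{\sinh(\kappa/2)}\qquad(0\le j\le j_1). \tag{14}
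$$

In the same range, $r_{j+1}+r_{j-1}\ge d_jr_j\ge2r_j$. Since $r_{-1}=r_1$, the sequence $r$ is nondecreasing there. By (6), $\alpha_1'\ge\dots\ge\alpha'_{j_1}$.

*Step 2: the tail bound.* In the present numbering, the sequence $f$ from (8) satisfies $f_0=1$ and $f_{j-1}+f_{j+1}\le d_jf_j$ for $0<j<h$. The Wronskian $w_j=v_{j-1}f_j-v_jf_{j-1}$ has $w_h>0$ and

$$
w_j-w_{j+1}=v_j(d_jf_j-f_{j-1}-f_{j+1})\ge0 .
$$

So $v/f$ decreases, and $v_j\le v_0=\sin\theta$. Therefore $\sin(\theta-\varphi_j)\le1/x_j$. With (14), this proves the first bound in (12) for $j\le j_1$. The bound extends to all $j\le h$ because $\kappa(h-j_1)\le5$.

Since $v=x\sin\theta-y\cos\theta$, we also obtain

$$
\Big(1-\frac1{x_j}\Big)\tan\theta\le\tan\varphi_j=J\sum_{i=1}^j\frac1{x_{i-1}x_i}\le\tan\theta. \tag{15}
$$

Taking $j=j_1$ and using (14) gives $J\ge c\kappa\tan\theta$.

*Step 3: the new list is peaked.* The solution $u$ is positive on $[0,h]$ and symmetric about $h$. For all $j$, we have $d_j\le2+2|\mu|\le2\cosh2\kappa$. Downward induction from $h$ gives $u_{j-1}/u_j\le e^{2\kappa}$.

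Step 2 gives $u_{j_1}\ge r_{j_1}/2$. Thus, for $j_1\le j\le h$,

$$
r_j\ge u_j\ge e^{-10}u_{j_1}\ge c\,y_{j_1}\ge cJe^{\kappa h/2}/\kappa .
$$

By (6) and the lower bound on $J$, every $\alpha'_j$ with $j>j_1$ is at most $C\kappa e^{-\kappa h}\cot\theta$. With Step 1, this yields

$$
\sum_{j=1}^h\hat\alpha'_j\le\theta+C\kappa h\,e^{-\kappa h}\cot\theta .
$$

Since $\cot\theta\le2(\frac\pi2-\theta)$, the right side is less than $\pi/2$ for large $K$.

*Step 4: growth of $\kappa$.* Write $\kappa'=\kappa(\alpha')$. The tail bound and Lemma 10, with $\ell=\lceil C/\kappa\rceil$, give $\kappa'\ge c\kappa$.

Suppose that no $K,\kappa_0,\lambda$ give the second bound in (12). Then there is a sequence of instances with

$$
\kappa h\to\infty,\qquad\kappa'\to0,\qquad\limsup\kappa'/\kappa\le1 .
$$

It follows that $\kappa\to0$. We may assume that $\theta\to\theta_\infty\ge\gamma_1/2$.

Put $j=\lfloor\tau/\kappa\rfloor$. For bounded $\tau$, Eq. (13) gives $d_j=2+\kappa^2(1+o(1))$ when $j\neq0$, and $d_0=2+O(\kappa^2)$. Hence $x_j\to\cosh\tau$ locally uniformly. Applying (15) with arbitrarily large $\tau$ shows that $J/(\kappa\tan\theta)\to1$. Consequently, $\tan\varphi_j/\tan\theta\to\tanh\tau$.

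If $\theta_\infty=\pi/2$, then $\varphi_j\to\pi/2$ for every $\tau>0$. Lemma 10 gives $\kappa'/\kappa\to\infty$, a contradiction.

Otherwise, $\psi_j$ converges locally uniformly to

$$
\varrho e^{i\Phi}:=\cosh\tau+i\tan\theta_\infty\sinh\tau .
$$

By (6) and (4), the potential of $\alpha'$, divided by $\kappa^2$, converges locally uniformly to $\Phi'^2$. We have $\varrho''=(1+\Phi'^2)\varrho$ and $\varrho^2\Phi'=\tan\theta_\infty$. For a compactly supported Lipschitz function $g=\varrho\,G(\Phi)$, integration by parts therefore gives

$$
\int\big(g'^2+g^2-\Phi'^2g^2\big)\,d\tau=\tan\theta_\infty\int_{-\theta_\infty}^{\theta_\infty}\big(G'^2-2G^2\big)\,d\Phi .
$$

Choose $\vartheta$ with $\pi/(2\sqrt2)<\vartheta<\theta_\infty$. Let $G(\Phi)=\cos\frac{\pi\Phi}{2\vartheta}$ on $[-\vartheta,\vartheta]$, and let $G$ vanish elsewhere. Then the right side is negative.

Use $g(\kappa j)$ as a test vector for the list $\alpha'$, with the leaf copying its neighbor. The smallest eigenvalue $\mu'$ for that list satisfies $\limsup\mu'/\kappa^2<-1$. Hence $\liminf\kappa'/\kappa>1$, again a contradiction. ∎

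### 5.5 The threshold

**Theorem 12.** *Let $\mathcal I\subset(0,\pi)$ be a compact interval not containing $\pi/\sqrt2$. There are $c,C,n_0>0$ such that the following holds for every even $n\ge n_0$, all measurements on $\mathcal G_n$ with $\gamma\in\mathcal I$, and either dual update.*

*(i) If $\gamma<\pi/\sqrt2$, then $R^k$ converges linearly to $R^*$.*

*(ii) If $\gamma>\pi/\sqrt2$, then for every $k\ge C\log n$,*

$$
F(R^k)\ge c\,n\,F^* .
$$

*Moreover, for these $k$, the residuals satisfy $\sum_{j<i\le h}\alpha_i^k\le Ce^{-cj}$, counting from a pole that alternates with $k$.*

*Proof.* Let $b^k=\xi_k\cos2\pi s+b^k_\perp$ be the deviation of $R^k$. While $\|b^k\|$ is small, the list is peaked, so Lemmas 3 and 5 apply.

In case (i), Eq. (10) gives $\|b^{k+1}\|\le(1-c+C\|b^k\|)\|b^k\|$. Since $\|b^1\|=O(1/n)$ by Lemma 4, convergence follows. We now treat case (ii).

*Leaving the optimum.* Fix a small $\delta>0$ depending only on $\mathcal I$, and put $t_k=\|b_\perp^k\|/|\xi_k|$. By Lemma 4, $|\xi_1|\asymp1/n$ and $t_1\le C_1$ for a constant $C_1\geq1$. As long as $|\xi_k|\le\delta$ and $t_k\le C_1$, Lemma 5 and (10) give

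$$
(1+c)|\xi_k|\le|\xi_{k+1}|\le C|\xi_k|,\qquad t_{k+1}\le\tfrac12t_k+C\delta\le C_1 .
$$

The first index $k_0$ with $|\xi_{k_0}|>\delta$ is therefore of order $\log n$. For large $n$, we have $|\xi_{k_0}|\le C\delta$ and $t_{k_0}=O(\delta)$. Counting from a suitable pole, the profile of $R^{k_0}$ is $C$-Lipschitz and has the form

$$
\gamma+\xi\cos2\pi s+O(\xi^2),\qquad\delta\le\xi\le C\delta. \tag{16}
$$

*Concentration.* Take the constants of Lemma 11 for $\gamma_1=\min\mathcal I$. We claim that there is $m_0$ with the following property for all large $n$ and all $\gamma\in\mathcal I$. For some $m\le m_0$, the lists $\alpha^{k_0},\dots,\alpha^{k_0+m}$ are peaked and $\kappa(\alpha^{k_0+m})\ge K/h$.

Otherwise, there is a sequence of counterexamples with $n,m_0\to\infty$. Pass to a subsequence along which the angles converge and the profiles (16) converge uniformly. The limit $a$ again has the form (16). By Lemma 6(b), in $C^2$,

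$$
\widetilde Ta=\gamma+\rho\xi\cos2\pi s+O(\xi^2),\qquad
\log\frac{\widetilde T^2a}{\widetilde Ta}=\frac{(\rho^2-\rho)\xi}{\gamma}\cos2\pi s+O(\xi^2).
$$

An even periodic function $g$ has $g'(0)=g'(\frac12)=0$, so $|g'|\le\|g\|_{C^2}\sin2\pi s$ on $[0,\frac12]$. Since $\rho>1$ and $\delta$ is small, both displayed functions are strictly decreasing there.

Lemma 9 thus applies to $a_0=\widetilde Ta$. Choose $m$ with $\nu(T^ma)<-9K^2$. The profiles $Ta,\dots,T^ma$ are monotone. By Lemma 6(a), the profiles of $T_n\alpha^{k_0},\dots,T_n^m\alpha^{k_0}$ converge uniformly to them. For each of these lists, counted from the appropriate pole, $\sum_j\hat\alpha_j\to\theta<\pi/2$.

These lists are therefore eventually peaked, and by Lemma 3 they are the actual iterates. The last one eventually has $2\kappa^2n^2\ge-n^2\mu>8K^2$, that is, $\kappa h>K$. This contradiction proves the claim.

*Trapping.* Take $n$ so large that $\kappa_0h\ge K$. Lemmas 11 and 3 now apply at every later step. After $O(\log n)$ further steps we have $\kappa\ge\kappa_0$, and this persists. Eq. (5) gives $F(R^k)\ge4\kappa_0^2$. The conclusions follow from (9) and (12). ∎

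The order $n$ in (ii) is exact, since every residual list has cost at most $2\gamma^2$.

The leaf serves only to move the first iterate off the optimum. On the bare even cycle, start from the estimate with profile $\gamma+\varepsilon\cos2\pi s$, where $0<|\varepsilon|\le1/n$. The same proof, with the leaf terms omitted, gives conclusion (ii) after $O(\log(1/|\varepsilon|))$ steps. Above the threshold, the exact solution found in [2] therefore does not survive arbitrarily small perturbations under further iteration.

In Theorem 12 the first iterate is close to optimal, so one could simply keep the best iterate. On a narrower range of angles, this also fails.

**Theorem 13.** *There are absolute constants $c,n_0>0$ such that, for every even $n\ge n_0$, all measurements on $\mathcal G_n$ with $\pi-n^{-2}\le\gamma<\pi$, and either dual update,*

$$
F(R^k)\ge c\,n\,F^*\qquad\text{for all }k\ge1 .
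$$

*Proof.* By Lemma 4, the first list is peaked and has $\alpha_1\ge\pi/4$. Lemma 10 with $\ell=1$ gives $\kappa\ge1/80$. Apply Lemma 11 with $\gamma_1=3$, together with Lemma 3. For large $n$, induction shows that every list is peaked and has $\kappa\ge\min\{1/80,\kappa_0\}$. Eqs. (5) and (9) complete the proof. ∎

## 6. Random measurements

We now apply the threshold to the noise model underlying (1). Let $\widetilde R_{ij}=\underline R_i\underline R_j^\top N_{ij}$, where the true rotations $\underline R_i$ are arbitrary. The $N_{ij}$ are independent, with density proportional to $\exp(\varkappa\operatorname{tr}N)$. The concentration $\varkappa$ is fixed but may be arbitrarily large.

**Corollary 14.** *On $\mathcal G_n$, with either dual update, as $n\to\infty$ through even values,*

$$
\Pr\big[R^k\to R^*\big]\longrightarrow p:=\frac1{\sqrt2}-\frac1\pi\sin\frac{\pi}{\sqrt2}=0.4538\ldots
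$$

*For every $\varepsilon>0$ there are $c,C>0$ such that, for large even $n$, with probability at least $1-p-\varepsilon$, we have $F(R^k)\ge cnF^*$ for all $k\ge C\log n$.*

*Proof.* The noise law is invariant under conjugation and inversion. So $\gamma$ is distributed as the angle of a product of $n$ independent noise matrices. The noise law dominates a positive multiple of Haar measure, so the law of this product converges to Haar measure in total variation.

The angle of a Haar rotation has density $(1-\cos\gamma)/\pi$ on $[0,\pi]$. Its integral over $[0,\pi/\sqrt2]$ is $p$. Apply Theorem 12 to compact intervals exhausting the two sides of the threshold. ∎

## 7. Conclusion

Strong duality, uniqueness of the optimum and the presence of only one cycle do not together guarantee convergence of the primal-dual method. On long even cycles with one leaf, the certificate holds for all cycle error angles below $\pi$, while the threshold for the method is $\pi/\sqrt2$. Beyond it, the iteration concentrates the cycle error and loses a factor of order $n$.

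Theorem 1 shows that, with update (3a), sufficiently strong damping restores local convergence at each strictly certified optimum. No single damping factor works for all instances. We do not treat odd cycles or the critical angle itself. The constants in Theorems 12(ii) and 13 come partly from compactness and are not explicit.

## 8. Appendix

### 8.1 Proof of Lemma 4

For $V=0$, the form $Q$ is positive definite. So $\mu=2-2\cos q$ with $0<q<\omega$. Counting from the pole opposite the leaf, Lemma 2 and (7) give

$$
\psi_j=\cos qj+it\sin qj\quad(|j|\le h),\qquad t\tan qh=\tan\theta .
$$

By symmetry, the equation at node $h$ reads $2\operatorname{Re}(\psi_{h-1}\bar\psi_h)=d_h|\psi_h|^2$. This simplifies to

$$
(t^2-1)\sin q\,\sin qn=\frac\mu{1-\mu}\,|\psi_h|^2,\qquad|\psi_h|^2=1+(t^2-1)\sin^2qh. \tag{17}
$$

In particular, $t>1$. Computing the argument of $\bar\psi_{j-1}\psi_j$ gives

$$
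\cot\alpha_j=\frac{(1+t^2)\cos q-(t^2-1)\cos\big(q(2j-1)\big)}{2t\sin q}. \tag{18}
$$

Since $qn<\pi$, the list is strictly decreasing.

**(a)** As $qn<\max\mathcal I<\pi$, we have $\sin q\sin qn\asymp nq^2$. Also $\mu\asymp q^2$. Hence (17) gives $t^2-1\asymp1/n$, and then $qn=\gamma+O(1/n)$.

By (18), the profile on $[-\frac12,\frac12]$ samples the function

$$
a(s)=n\operatorname{arccot}\big(P_0-P_1\cos2qns\big),\qquad P_0\asymp n,\quad P_1\asymp1 .
$$

On $[0,\frac12]$, this function satisfies $-a'(s)\asymp s/n$ and $a''=O(1/n)$.

The absolute values of its periodic second differences on the grid sum to $O(n^{-2})$, including those at the corner $s=\frac12$. Two summations by parts give $|\hat b(l)|\le C/(nl^2)$, so $\|b\|\le C/n$. One summation by parts gives

$$
\xi=\frac2{n\sin(\pi/n)}\sum_{j=1}^{h-1}(n\alpha_j-n\alpha_{j+1})\sin\frac{2\pi j}n\ge\frac cn .
$$

**(b)** Test $Q$ on the vector equal to $\cos(\pi j/n)$ at distance $j$ from the leaf's neighbor, and equal to $1$ at the leaf. This gives

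$$
\mu\le\frac h{h+1}\Big(2-2\cos\frac\pi n\Big).
$$

By concavity of the sine, $q\le\frac\pi n\sqrt{h/(h+1)}$, and so $qh\le\frac\pi2-\frac1n$. Thus $\tan qh\le qh/\sin(1/n)\le qn^2$. Since $\tan\theta\ge n^2$,

$$
\tan\alpha_1=\frac{\tan\theta\,\tan q}{\tan qh}\ge1 . \qquad∎
$$

### 8.2 Proof of Lemma 5

Put $W=n^2(V-2+2\cos\omega)$, viewed as a function of $s=j/n$. Expanding either formula in (4) as a power series gives

$$
W=W_1+O(\|b\|^2),\qquad\widehat W_1(l)=2n\sin\omega\,\cos(\pi l/n)\,\hat b(l).
$$

The uniform list has $\mu=0$. By Weyl's inequality, $\nu:=n^2\mu$ satisfies $|\nu|\le\|W\|$.

Write $\psi_j=e^{i\omega j}(m+z_j)$, where $z$ is periodic with mean zero. Eq. (7) becomes

$$
\sigma z=U(m+z),\qquad U=W+\nu+\frac{\nu}{1-\mu}\,e, \tag{19}
$$

where $\sigma$ is the Fourier multiplier with symbol $\sigma_l$. Since $\|e\|=1$, we have $\|U\|=O(\|b\|)$.

Let $\|z\|_1=\sum_l(1+|l|)|\hat z(l)|$, which is also submultiplicative. Since $\sigma_l\ge cl^2$, Eq. (19) gives

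$$
\|z\|_1\le C\|U\|\,(|m|+\|z\|).
$$

For small $\|b\|$, it follows that $m\ne0$. Normalize $m=1$, so that $\|z\|_1=O(\|b\|)$. Then $r=|1+z|$ is bounded away from zero and $C$-Lipschitz in $s$.

Taking the mean of (19) gives $\nu=O(\|b\|^2)$, because $W_1$ has mean zero. Hence $z=\sigma^{-1}W_1+O(\|b\|^2)$ in the norm $\|\cdot\|_1$.

Let $\nabla$ denote the difference across an edge. It satisfies $\|n\nabla g\|\le2\pi\|g\|_1$. The new deviation is therefore

$$
n\nabla\operatorname{Im}\log(1+z)=n\nabla\operatorname{Im}(\sigma^{-1}W_1)+O(\|b\|^2).
$$

With $x=\pi l/n$, the main term multiplies $\hat b(l)$ by

$$
2in\sin x\cdot\frac1{2i}\Big(\frac1{\sigma_l}-\frac1{\sigma_{-l}}\Big)\cdot2n\sin\omega\cos x
=-\frac{\sin^2\omega\cos^2x}{\sin^2x-\sin^2\omega}=-\rho_l .
$$

Finally, $\alpha_j'=O(1/n)$, so $J=O(1/n)$. The Lipschitz bound on the new profile follows from (6) and the bounds on $r$. ∎

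### 8.3 Proof of Lemma 6

**(a)** For either update, $n^2V\to a^2$ uniformly. In particular, $n^2\mu$ is bounded. Sample the continuum eigenfunction multiplied by $e^{i(\gamma_n-\gamma)s}$, and let the leaf copy its neighbor. This test vector gives $\limsup n^2\mu\le\nu(a)$.

Normalize the discrete eigenvectors to have mean square $1$ on the cycle. Their piecewise linear interpolants are bounded in $H^1(0,1)$. Every subsequence thus has a further subsequence that converges uniformly and weakly in $H^1$.

The leaf contributes nonnegative energy and a fraction $O(1/n)$ of the squared norm. By lower semicontinuity, each limit has Rayleigh quotient at most the lower limit of $n^2\mu$ along its subsequence. It is therefore the continuum eigenfunction up to a phase, and $n^2\mu\to\nu(a)$.

The moduli consequently converge uniformly to $r>0$. Eq. (6) and $\sum_{j=1}^n\alpha_j'=\gamma_n$ give $J=O(1/n)$. They also show that the new profiles converge uniformly to $\gamma r^{-2}/\int_0^1r^{-2}=Ta$.

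**(b)** We argue as in Section 8.2. Write $\psi=e^{i\gamma s}(1+z)$, where $z$ is periodic with mean zero. Then

$$
-z''-2i\gamma z'=(a^2-\gamma^2+\nu)(1+z),\qquad|\nu|\le\|a^2-\gamma^2\|_\infty .
$$

The operator on the left has symbol $4\pi l(\pi l+\gamma)$. It is invertible from mean-zero periodic $C^2$ functions to mean-zero periodic continuous functions, uniformly for $\gamma\in\mathcal I$. This justifies the normalization and gives $z=O(\xi)$ in $C^2$.

Taking means gives $\nu=O(\xi^2)$. Since $a^2-\gamma^2=2\gamma\xi\cos2\pi s+O(\xi^2)$, we obtain

$$
\operatorname{Re}z=\frac{\gamma\xi}{2(\pi^2-\gamma^2)}\cos2\pi s+O(\xi^2)\qquad\text{in }C^2 .
$$

The function $Ta$ is the multiple of $|1+z|^{-2}$ with mean $\gamma$. Hence $Ta=\gamma-\rho\xi\cos2\pi s+O(\xi^2)$ in $C^2$. Reflection changes the sign of the cosine. ∎
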